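# Orders of determinacy of higher-order variational sets in subanalytic set-valued vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many derivatives of a mapping are needed to determine the $m$th-order variational sets of its profile mapping. We treat set-valued mappings between Euclidean spaces with compact subanalytic graph, ordered by a solid subanalytic cone. Let $r_m$ be the least $r$ such that no perturbation of size $o(\|x-x_0\|^r)$ changes these sets. For the sets of type 1 at a strictly efficient point, either $r_m$ is bounded or $r_m=\sigma m$ for all large $m$. The rational number $\sigma$ is read off from the analytic arcs in the weakly efficient front. It can be smaller than the order of growth of the mapping, and in a family of biobjective examples it is a greatest common divisor. For the sets of type 2 we characterize the finiteness of $r_m$. If $r_m$ is finite for all $m$, then $r_m=\tau m+O(1)$ with $\tau$ rational. At points that are not strictly efficient, $r_m$ is infinite for all $m$ or is a finite constant.

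**Key words** Higher-order variational sets · Finite determinacy · Taylor polynomials · Set-valued vector optimization · Strict efficiency · Subanalytic sets

**Mathematics Subject Classification** 49J52 · 90C29 · 90C46 · 32B20

## 1 Introduction

Khanh and Tuan (2008a, b) introduced variational sets of types 1 and 2 as substitutes for generalized derivatives, and used them in optimality conditions for weak and proper efficiency. Calculus rules (Anh et al. 2011) and applications to sensitivity (Anh and Khanh 2013) followed. These sets are relatives of higher-order tangent sets (Aubin and Frankowska 1990; Penot 2017; for analytic sets, Trinh 2026). Their special feature is that the variable $x$ may approach $x_0$ at any speed, however small the step $t$. Hence the order of a variational set does not tell us which derivatives it depends on. In Examples 4–6 of Khanh and Tuan (2008b), a first-order set already detects the term $-x^k$, with $k$ arbitrarily large. How many derivatives is an $m$th-order variational set worth?

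Questions of finite determinacy are classical for other objects. Barone Netto (1984) studied when a jet decides whether a scalar function has an extremum, and Kuo (1972) characterized the jets that determine the topology of a zero set. Algebraic conditions on jets for local Pareto optimality were considered by Wan (1977) and Lovison and Pecci (2014). Closest to our problem, Ferrarotti et al. (2010, 2015) approximated zero sets, images and semianalytic sets to any prescribed order, using Taylor truncations of sufficiently high degree. Those arguments rest on Łojasiewicz inequalities. In our setting such an inequality shows that, for type 1 sets, degree $Lm$ suffices if the mapping grows like $\|x-x_0\|^L$. We know of no result giving the exact degree for variational sets, or for higher-order tangent sets of efficient fronts.

Our first aim is to find this degree for the sets of type 1, for subanalytic data in finite dimensions. At a strictly efficient point we define a rational number $\sigma\in[0,L]$ and prove that
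$$\sigma m\le r_m\le\max\{\sigma m,b\}\qquad\text{for all } m,$$
with a constant $b$. The number $\sigma$ is not an exponent of growth. The mappings $(x^6,-x^6+x^7)$ and $(x^6,-x^6+x^{12})$ on $x\ge0$ both have $L=6$, but for large $m$ they need $m$ and $6m$ derivatives, respectively.

Our second aim is to treat the sets of type 2 under the same assumptions. Here even a linear mapping can have $r_2=\infty$. We characterize finiteness and show that, when all $r_m$ are finite, they follow a linear law with rational slope up to a bounded error. We do not obtain a geometric formula for this slope.

Section 2 defines the orders of determinacy and reduces them to two test perturbations. Section 3 contains the main results and examples.

Throughout, $X=\mathbb R^n$, $Y=\mathbb R^p$, $B$ is the closed unit ball of $Y$, and $C\ne Y$ is a closed convex cone with nonempty interior. For $F:X\to2^Y$ we write $F_+(x)=F(x)+C$. The reference point is $(x_0,y_0)=(0,0)\in\operatorname{gr}F$. Fix $e$ with $e+B\subseteq C$ and let
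$$\xi(y)=\min\{h\in\mathbb R\mid y\in he-C\}$$
(Gerth and Weidner 1990). This functional is sublinear and 1-Lipschitz. It satisfies $\xi(y+he)=\xi(y)+h$, $\{\xi\le0\}=-C$ and $\{\xi<0\}=-\operatorname{int}C$.

*Tame* means globally subanalytic. Sets and functions defined from tame ones by first-order formulas are tame. Our standing assumption is:

**(A)** *$C$ is tame, and $\operatorname{gr}F$ is compact and tame.*

For example, $F$ may be an analytic mapping restricted to a compact semianalytic set. For problems with a constraint $G(x)\cap-D\neq\emptyset$, the sets used by Khanh and Tuan are covered by taking $(F,G)$ and $C\times D$ in place of $F$ and $C$.

An *arc* is a germ at $t=0$ of an analytic mapping of one real variable. It *lies in* $Z$ if its values belong to $Z$ for small $t>0$. Arcs in $Y$ denoted by $\gamma$ always satisfy $\gamma(0)=0$. A tame function $g(t)$ either vanishes for small $t>0$ or satisfies $g(t)\sim ct^a$ as $t\to0^+$, with $c\ne0$ and $a$ rational. We put $\operatorname{ord}g=\infty$ or $\operatorname{ord}g=a$, respectively. Finally, $\mathbb N=\{0,1,2,\dots\}$.

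## 2 Orders of determinacy

Put $\Lambda=\{1\}$ for type 1 and $\Lambda=(0,\infty)$ for type 2. Since $t\Lambda=\Lambda$ in the second case, the variational sets $V^m$ and $W^m$ of Khanh and Tuan (2008b) have a common description.

**Definition 1** *The $m$th-order variational set of $F_+$ at $(0,0)$, relative to $u_1,\dots,u_{m-1}\in Y$, is the Painlevé–Kuratowski upper limit*
$$\limsup_{x\to0,\ t\to0^+}\frac1{t^m}\big(\Lambda F_+(x)-tu_1-\dots-t^{m-1}u_{m-1}\big).$$
*We denote by $J^m(F)$ the set of arcs $\gamma(t)=tu_1+t^2u_2+\cdots$ for which $u_m$ belongs to this set.*

Thus $J^m(F)$ records all the $m$th-order sets of the chosen type. We have $\gamma(t)\in\lambda(z+C)+o(t^m)$ if and only if $\xi(\lambda z-\gamma(t))\le o(t^m)$. Therefore, for any mapping $F$, an arc $\gamma$ is *not* in $J^m(F)$ if and only if there is $\delta>0$ such that
$$\xi(\lambda z-\gamma(t))\ge\delta t^m\quad\text{whenever }\|x\|<\delta,\ 0<t<\delta,\ z\in F(x),\ \lambda\in\Lambda.\tag{1}$$

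**Definition 2** *Let $r\ge0$. A mapping $\tilde F:X\to2^Y$ is an $r$-perturbation of $F$ if $\tilde F(0)=F(0)$ and, for each $\eta>0$ and all $x\neq0$ near $0$,*
$$\tilde F(x)\subseteq F(x)+\eta\|x\|^rB,\qquad F(x)\subseteq\tilde F(x)+\eta\|x\|^rB.$$
*The order of determinacy $r_m\in[0,\infty]$ is the infimum of all $r$ such that $J^m(\tilde F)=J^m(F)$ for every $r$-perturbation $\tilde F$. We write $r_m^V$ and $r_m^W$ when the type matters.*

No regularity is required of $\tilde F$. Besides the Łojasiewicz inequality and analytic curve selection (Bierstone and Milman 1988), we use the following known facts.

**Proposition 1** (a) (van den Dries et al. 1994) *A tame function $\varphi$ is given piecewise by finitely many expressions built from restricted analytic functions, field operations and roots. Consequently there is a positive integer $Q$, called a denominator of $\varphi$, such that $\operatorname{ord}\varphi(\alpha(t))\in\frac1Q\mathbb Z\cup\{\infty\}$ for every arc $\alpha$ in its domain.*

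(b) (Parusiński 1994; Lion and Rolin 1997) *If $\psi(\rho,y)$ is tame, with $\rho\in\mathbb R$, its domain has a finite partition into tame graphs over the $y$-space and tame bands $a_1(y)<\rho<a_2(y)$. On each band,*
$$\psi(\rho,y)=c(y)\,|\rho-\theta(y)|^q\,U(\rho,y),$$
*where $c,\theta$ are tame, $q\in\mathbb Q$ and $\frac12\le U\le2$.*

For $s>0$ let $F^{\pm s}(x)=F(x)\pm\|x\|^se$. Then $J^m(F^{+s})\subseteq J^m(F)\subseteq J^m(F^{-s})$, and the two outer sets move towards the middle one as $s$ increases. We say that $\gamma$ *separates at* $s$ if $\gamma\in J^m(F^{-s})\setminus J^m(F^{+s})$.

**Proposition 2** *With $\sup\emptyset=0$,*
$$r_m=\sup\{s>0\mid\text{some arc separates at }s\}.$$
*If $r_m<\infty$, the infimum in Definition 2 is attained.*

*Proof* Let $\bar r$ be the supremum. The mappings $F^{\pm s}$ are $r$-perturbations for $r<s$, so $r_m\ge\bar r$. Now let $\bar r\le r<\infty$, let $\tilde F$ be an $r$-perturbation, and fix an arc $\gamma$, which we may take to be polynomial. For a mapping $H$ put
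$$\chi_H(\delta,\rho)=\inf\big\{\lambda^{-1}[\xi(\lambda z-\gamma(t))-\delta t^m]\ \big|\ \|x\|=\rho,\ z\in H(x),\ \lambda\in\Lambda,\ 0<t<\delta\big\}.$$
By (1), $\gamma\in J^m(H)$ if and only if for each $\delta>0$ there are $\rho_k\ge0$ with $\rho_k\to0$ and $\chi_H(\delta,\rho_k)<0$.

Replacing $F$ by $F^{\pm s}$ adds $\pm\rho^s$ to $\chi_F$, and replacing it by $\tilde F$ changes $\chi_F$ by $o(\rho^r)$. Neither changes the value at $\rho=0$, so we may disregard those $\delta$ with $\chi_F(\delta,0)<0$. Truncated at $\pm1$, the function $\chi_F$ is tame. By Proposition 1(b), for each $\delta$ it either vanishes for small $\rho>0$ or is asymptotic to $c\rho^q$ with $c\ne0$. Here $q$ belongs to a finite set independent of $\delta$.

If $\gamma\in J^m(F)$, then $\gamma\in J^m(F^{+s})$ for all $s>r$. This forces $c<0$ and $q\le r$ for each $\delta$, whence $\gamma\in J^m(\tilde F)$.

If $\gamma\in J^m(\tilde F)$, then for each $\delta$ either $\chi_F(\delta,\rho)\le0$ for small $\rho>0$, or $q>r$. Take $s>r$ smaller than all the exponents that exceed $r$. Then $\gamma\in J^m(F^{-s})=J^m(F)$. □

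**Remark 1** Let $F$ be a single-valued analytic mapping on a ball around $0$, and let $r\ge1$ be an integer. The function $\|x\|^s$ is of class $C^r$ for $s>r$. Hence all $C^r$ mappings with the same Taylor polynomial of degree $r$ as $F$ have the same $m$th-order sets if and only if $r\ge r_m$. In this sense $\lceil r_m\rceil$ is the number of derivatives that these sets are worth.

## 3 Growth of the orders of determinacy

### 3.1 Finiteness

The point $(0,0)$ is *weakly efficient* if $F(x)\cap-\operatorname{int}C=\emptyset$ for all $x$ near $0$. It is *strictly efficient* if, in addition, $F(x)\cap-C=\emptyset$ for all $x\ne0$ near $0$. In the strict case we restrict $F$ to a small closed ball, which does not affect $r_m$. The Łojasiewicz inequality then gives $c_0,L>0$ such that
$$\xi(z)\ge c_0\|x\|^L\qquad\text{for all }(x,z)\in\operatorname{gr}F.$$
By sublinearity,
$$c_0\lambda\|x\|^L\le\xi(\lambda z-y)+\|y\|\qquad\text{for all }(x,z)\in\operatorname{gr}F,\ \lambda>0,\ y\in Y.\tag{2}$$

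**Definition 3** *Put $K_\gamma=\limsup_{t\to0^+}(\Lambda\gamma(t)-C)$. The arc $\gamma$ is degenerate if $F(x)\cap K_\gamma\ne\emptyset$ for points $x\ne0$ arbitrarily close to $0$.*

For type 1, $K_\gamma=-C$. For type 2, $K_\gamma\supseteq-C$, and $K_\gamma=\mathbb R_+u-C$ if the first nonzero Taylor coefficient $u$ of $\gamma$ is not in $C$.

Two lemmas are needed for all the main results. For an integer $Q$, to be fixed in the first of them, put
$$\mu(t,y)=\inf\{\xi(\lambda z-y)\mid\|x\|\le t^{1/Q},\ z\in F(x),\ \lambda\in\Lambda\}.$$
This function is tame, and $\mu(t,y+he)=\mu(t,y)-h$. In the strict case, $|\mu(t,y)|\le\|y\|$.

**Lemma 1** *Let $(0,0)$ be strictly efficient. There is an integer $Q>L$ such that the following hold for all $m$ and all arcs $\gamma$.*

(a) *$\gamma\in J^m(F)$ if and only if, for each $\delta>0$, $\mu(t,\gamma(t))<\delta t^m$ for all small $t>0$.*

(b) *Suppose that $s>Q$, $t_k\to0^+$, $(x_k,z_k)\in\operatorname{gr}F$, $\lambda_k\in\Lambda$, $t_k^{1/Q}\le\|x_k\|\to0$ and $\xi(\lambda_kz_k-\gamma(t_k))\le2\lambda_k\|x_k\|^s$. Then $\gamma$ is degenerate.*

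*Proof* (a) The "if" part follows from (1). For the converse, consider the tame function
$$\beta(y)=\min\big\{1,\ \inf\{\|x\|\mid\xi(\lambda z-y)<0\text{ for some }z\in F(x),\ \lambda\in\Lambda\}\big\}.$$
Take $Q$ larger than a denominator of $\beta$. If $\gamma\in J^m(F)$, then $\beta(\gamma(t)+\delta t^me)$ tends to $0$ along a sequence $t_k\to0^+$. Its order is therefore positive, and hence exceeds $1/Q$. This gives the assertion.

(b) Apply Proposition 1(b) to
$$\psi(\rho,y)=\min\big\{1,\ \inf\{\lambda^{-1}\max(\xi(\lambda z-y),0)\mid\|x\|=\rho,\ z\in F(x),\ \lambda\in\Lambda\}\big\}.$$
Take $Q$ larger than all the exponents $q$, and larger than a denominator of each boundary function and each function $\theta$ of the partition. Along $\gamma$, each of these functions is either $o(t^{1/Q})$ or bounded away from $0$.

Hence there is $\rho_0>0$ such that the points $(\rho,\gamma(t))$ with $t$ small and $t^{1/Q}\le\rho\le\rho_0$ lie in a single band. On these points $|\rho-\theta|$ is comparable either to $\rho$ or to $|\theta|$. Thus $\psi(\rho,\gamma(t))$ is comparable there to $\bar c(t)\rho^q$, for some function $\bar c\ge0$ and some $q<Q$.

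The hypothesis gives $\bar c(t_k)=O(\|x_k\|^{s-q})\to0$. So $\psi(\rho,\gamma(t_k))\to0$ for each fixed $\rho\in(0,\rho_0]$. By compactness of $\operatorname{gr}F$, there is $x$ with $\|x\|=\rho$ and $F(x)\cap K_\gamma\ne\emptyset$. □

**Lemma 2** *Let $(0,0)$ be strictly efficient and let every degenerate arc belong to $J^m(F)$. Suppose that $\gamma$ separates at $s$, where $s>Q$, or merely $s>L$ for type 1. Then there are $\delta>0$, $t_k\to0^+$, $(x_k,z_k)\in\operatorname{gr}F$ and $\lambda_k\in\Lambda$ such that, with $h_k=\lambda_k\|x_k\|^s$,*
$$\|x_k\|\le t_k^{1/Q},\qquad h_k\ge\delta t_k^m,\qquad\lambda_k\|x_k\|^L=O(t_k),\tag{3}$$
$$-2h_k\le\mu(t_k,\gamma(t_k))\le\xi(\lambda_kz_k-\gamma(t_k))\le3h_k.\tag{4}$$

*Proof* Since $\gamma\notin J^m(F^{+s})$, there is $\delta>0$ such that, for small $\|x\|$ and $t$ and all $z\in F(x)$, $\lambda\in\Lambda$,
$$\xi(\lambda z-\gamma(t))+\lambda\|x\|^s\ge4\delta t^m.\tag{5}$$
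We claim that there are sequences with $\|x_k\|\le t_k^{1/Q}$ and
$$\xi(\lambda_kz_k-\gamma(t_k))\le2\delta t_k^m+h_k.\tag{6}$$
If $\gamma\in J^m(F)$, this follows from Lemma 1(a). Otherwise, use $\gamma\in J^m(F^{-s})$ to get $x_k\to0$ and $t_k\to0^+$ with $\xi(\lambda_kz_k-\gamma(t_k))\le h_k+o(t_k^m)$. By (1), the left side is then at most $2h_k$ for large $k$. As $\gamma$ is not degenerate, Lemma 1(b) gives $\|x_k\|<t_k^{1/Q}$ for large $k$ when $s>Q$. For type 1 and $s>L$, (2) gives $\|x_k\|=O(t_k^{1/L})$ directly. The claim is proved.

From (5) and (6) we get $h_k\ge\delta t_k^m$ and the last inequality in (4). The middle inequality holds by the definition of $\mu$.

Suppose that the first inequality in (4) fails for some $k$, that is, $\mu_k:=\mu(t_k,\gamma(t_k))<-2h_k$. Replace $(x_k,z_k,\lambda_k)$ by a triple with $\|x\|\le t_k^{1/Q}$ and $\xi(\lambda z-\gamma(t_k))\le\mu_k/2$. By (5), the new value of $h_k$ is at least $-\mu_k/2$, and so it exceeds the old one. Now (4) and the first two relations in (3) all hold.

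Finally, (2) and (4) give $c_0\lambda_k\|x_k\|^L\le3\lambda_k\|x_k\|^s+O(t_k)$. Since $s>L$, this is the last relation in (3). □

**Theorem 1** *Assume* (A) *and consider either type.*

(a) *If $(0,0)$ is not weakly efficient, then $r_m$ is finite and depends neither on $m$ nor on the type.*

(b) *If $(0,0)$ is weakly but not strictly efficient, then $r_m=\infty$ for all $m$.*

(c) *If $(0,0)$ is strictly efficient, then $r_m=\infty$ if and only if some degenerate arc lies outside $J^m(F)$. Otherwise $r_m\le Qm$. For type 1 we always have $r^V_m\le Lm$.*

*Proof* (a) Let $H$ be any mapping with $0\in H(0)$. If $(0,0)$ is not weakly efficient for $H$, there are $z\in H(x)$ with $\xi(z)<0$ and $x$ arbitrarily close to $0$. Then (1) fails for every arc, so $J^m(H)$ contains all arcs. If $(0,0)$ is weakly efficient for $H$, then $-te\notin J^m(H)$.

By Proposition 2, $r_m$ is therefore the supremum of all $s$ for which $(0,0)$ is weakly efficient for $F^{+s}$. This number is $0$ if $F(0)$ meets $-\operatorname{int}C$. Otherwise $\min\{\xi(z)\mid\|x\|=\rho,\ z\in F(x)\}\sim-c\rho^q$ for some $c>0$ and $q\ge0$, and the number is $q$.

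(b) We first show that a degenerate arc $\gamma$ belongs to $J^m(F^{-s})$ for every $s$. Let $x\ne0$ and $z\in F(x)\cap K_\gamma$. There are arbitrarily small $t>0$ and $\lambda\in\Lambda$ with $\xi(z-\lambda^{-1}\gamma(t))<\|x\|^s$. Since $x$ can be taken arbitrarily close to $0$, (1) fails for $F^{-s}$.

In case (b) the arc $-te$ is degenerate and lies outside $J^m(F)$, so it separates at every $s$.

(c) The "if" part follows from the same observation. Conversely, let all degenerate arcs belong to $J^m(F)$, and let an arc separate at $s>Q$. By (3),
$$\delta t_k^m\le h_k=O(t_k\|x_k\|^{s-L})=O\big(t_k^{1+(s-L)/Q}\big).\tag{7}$$
Hence $s\le L+Q(m-1)\le Qm$.

For type 1 there are no degenerate arcs. If an arc separates at $s>L$, then (3) gives $\delta t_k^m\le\|x_k\|^s=O(t_k^{s/L})$, so $s\le Lm$. □

**Remark 2** For $F(x)=\{-x^k\}$ and $C=\mathbb R_+$, the proof of (a) gives $r_m=k$ for all $m$. Thus, in Examples 4–6 of Khanh and Tuan (2008b), the first-order set is already worth all $k$ derivatives, and the higher-order sets are worth no more.

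### 3.2 The exact order for type 1

The next lemma controls the arcs in a tame set. Part (b) is a subanalytic variant of the approximation theorem of Greenberg (1966). The method of reading orders from a resolution of singularities follows Denef (1984).

**Lemma 3** *Let $Z\subseteq\mathbb R^k$ be bounded and tame.*

(a) *Suppose that $l$ given coordinates are positive on $Z$. The vectors of their orders along the arcs in $Z$ form a finite union of finitely generated submonoids of $\mathbb N^l$.*

(b) *There is a positive integer $d$ with the following property. For every arc $\alpha$ in $Z$ with $\operatorname{ord}\alpha_k>0$, there is an arc $\hat\alpha$ in $\operatorname{cl}Z$ with $\hat\alpha_k\equiv0$ and $\operatorname{ord}\|\alpha-\hat\alpha\|\ge(\operatorname{ord}\alpha_k)/d$.*

*Proof* We may assume that $Z\subseteq[-1,1]^k$. By Denef and van den Dries (1988), $Z$ is defined without quantifiers from inequalities, restricted analytic functions and the truncated quotient. The latter equals $a/b$ if $|a|\le|b|\ne0$, and $0$ otherwise.

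Introduce one new variable for each subexpression. Then $Z$ becomes the projection of a set $Z'\subseteq[-1,1]^{k'}$ defined by sign conditions on finitely many functions analytic near this cube. The truncated quotient of two analytic germs agrees with an analytic germ for small $t>0$. Therefore every arc in $Z$ lifts to an arc in $Z'$.

Apply resolution of singularities (Hironaka 1964; Bierstone and Milman 1997) to the product of the coordinates and of those defining functions that are not identically zero. We obtain a finite composition $\pi$ of blowings-up with smooth centres, over a neighbourhood of the cube. The compact preimage of the cube is covered by finitely many coordinate boxes $\{|w_i|<1\}$, on each of which every one of these functions becomes a monomial times a nowhere vanishing function.

In each box, $\pi^{-1}(Z')$ is a union of *quadrants*, that is, sets on which each $w_i$ has a constant sign $+$, $-$ or $0$. Every arc lifts through a blowing-up with smooth centre, even if it lies in the centre. So every arc in $Z$ is the image of an arc $w(t)$ that starts in one of the boxes and lies in one of these quadrants.

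(a) On a given quadrant, the $l$ monomials involve only coordinates $w_i$ that do not vanish on it. The order vector is $A\nu$, where $A$ is the matrix of exponents and $\nu_i=\operatorname{ord}w_i$. Every $\nu$ with entries in $\mathbb N$ occurs, as we see by taking $w_i=\pm t^{\nu_i}/2$.

(b) Let $d\ge1$ bound the degrees of the monomials that represent the $k$th coordinate. Some $w_i$ occurring in the relevant monomial has $\operatorname{ord}w_i\ge(\operatorname{ord}\alpha_k)/d$. Replace this component of $w(t)$ by $0$. The new arc lies in the closure of the quadrant, and its image is the required $\hat\alpha$. □

Let $(0,0)$ be strictly efficient, with $F$ restricted as in Section 3.1. The *weakly efficient front* is $\Sigma=\operatorname{bd}(F(X)+C)$, and it contains $0$. For $y\in\Sigma$ let
$$R(y)=\max\{\|x\|\mid y\in F(x)+C\}.$$
By (2), $c_0R(y)^L\le\|y\|$. Define, with $1/\infty=0$,
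$$\sigma=\max\Big\{\frac1{\operatorname{ord}R(\gamma(t))}\ \Big|\ \gamma\text{ is an arc in }\Sigma\text{ with }\gamma(0)=0\Big\}.\tag{8}$$
By Proposition 1(a), the maximum is attained and is a rational number in $[0,L]$. The arcs in (8) must be analytic at $t=0$, whereas the corresponding points $x$ may move like fractional powers of $t$.

By curve selection, $\sigma=0$ if and only if $R=0$ on $\Sigma$ near $0$. For single-valued $F$, this means that $0$ is an isolated weakly efficient solution.

**Theorem 2** *Assume* (A) *and let $(0,0)$ be strictly efficient. There is a constant $b$ such that*
$$\sigma m\le r_m^V\le\max\{\sigma m,b\}\qquad\text{for all }m\ge1.$$
*Hence $r_m^V=\sigma m$ for all large $m$ if $\sigma>0$, and $(r_m^V)$ is bounded if $\sigma=0$.*

*Proof* Put $\mu_0(y)=\min\{\xi(z-y)\mid(x,z)\in\operatorname{gr}F\}$. This function is continuous and tame, and $\Sigma=\{\mu_0=0\}$. By (2), its minimizers satisfy $c_0\|x\|^L\le2\|y\|$. As $Q>L$, we have $\mu(t,\gamma(t))=\mu_0(\gamma(t))$ for every arc $\gamma$ and small $t>0$.

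*Lower bound.* Let $\sigma>0$, let $\gamma$ attain the maximum in (8), and put $\gamma'=\gamma-t^me$. Then $\mu_0(\gamma'(t))=t^m$, so $\gamma'\notin J^m(F)$. Choose $(x(t),z(t))\in\operatorname{gr}F$ with $\gamma(t)\in z(t)+C$ and $\|x(t)\|=R(\gamma(t))\sim ct^{1/\sigma}$. For $s<\sigma m$ and small $t$,
$$\xi(z(t)-\gamma'(t))-\|x(t)\|^s\le t^m-\|x(t)\|^s<0.$$
Thus $\gamma'$ separates at $s$, and $r_m^V\ge\sigma m$.

*Upper bound for $\sigma=0$.* For $(x,z)\in\operatorname{gr}F$ and $y$ in a small closed ball, the function $|\mu_0(y)|+|\xi(z-y)|$ vanishes only where $x=0$. The Łojasiewicz inequality gives $b>Q$ and $c>0$ such that this function is at least $c\|x\|^b$. If an arc separates at $s>Q$, then (4) yields $c\|x_k\|^b\le6\|x_k\|^s$ with $0\neq x_k\to0$. So $s\le b$.

*Upper bound for $\sigma>0$.* For $\varepsilon\ge\mu_0(y)$ put
$$R(y,\varepsilon)=\max\{\|x\|\mid\xi(z-y)\le\varepsilon\text{ for some }z\in F(x)\}.$$
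This function is tame and upper semicontinuous, and $R(y,0)=R(y)$ on $\Sigma$. Let $Q'$ be a denominator of it. Then $Q'/\sigma$ is a positive integer. Put $j=2Q'/\sigma-1$ and consider the compact tame set
$$Z=\{(y,w,\varepsilon)\in B\times[0,1]^2\mid|\mu_0(y)|\le\varepsilon,\ R(y,\varepsilon)^{2Q'}\ge w\}.$$
Let $d$ be given by Lemma 3(b), and put $N=d(j+1)$ and $b=QN$. None of these numbers depends on $m$.

Suppose that $\gamma$ separates at some $s>\max\{\sigma m,b\}$, and take the sequences of Lemma 2. For large $k$ we have $3h_k\le3t_k^{s/Q}\le t_k^N$. Hence (3) and (4) give
$$|\mu_0(\gamma(t_k))|\le t_k^N,\qquad R(\gamma(t_k),t_k^N)\ge\|x_k\|\ge(\delta t_k^m)^{1/s}.$$
By tameness, the first inequality holds for all small $t>0$. The second shows that
$$a:=\operatorname{ord}R(\gamma(t),t^N)\le m/s<1/\sigma.$$
Both $Q'a$ and $Q'/\sigma$ are integers, so $2Q'a\le j-1$. Therefore the arc $(\gamma(t),t^j,t^N)$ lies in $Z$.

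Lemma 3(b) now provides an arc $(\hat\gamma,\hat w,0)$ in $Z$ that differs from it by $O(t^{j+1})$. Then $\hat\gamma(0)=0$, the arc $\hat\gamma$ lies in $\Sigma$, and $\operatorname{ord}\hat w=j$. Consequently
$$\operatorname{ord}R(\hat\gamma(t))\le\frac j{2Q'}<\frac1\sigma,$$
which contradicts (8). □

The next example shows that the bound $Lm$ can be far from the truth, and that $\sigma$ is arithmetic in nature.

**Example 1** Let $C=\mathbb R^2_+$ and $F(x)=\{(x^a,-x^a+x^{a'})\}$ on a short interval $[0,\varepsilon]$, where $1\le a<a'$ are integers. The origin is strictly efficient, and the best exponent $L$ is $a$. Near $0$, the front consists of the curve $F([0,\varepsilon])$, on which $R=x$, and the half-line $\{0\}\times\mathbb R_+$, on which $R=0$.

Along a nonzero arc in the curve, both $x^a$ and $x^{a'}$ are analytic in $t$. So $a\operatorname{ord}x$ and $a'\operatorname{ord}x$ are integers, and $\operatorname{ord}x\ge1/\gcd(a,a')$. Equality holds for $x=t^{1/\gcd(a,a')}$. Hence
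$$r_m^V=\gcd(a,a')\,m\qquad\text{for all large }m.$$
If instead $a$ is any positive rational number and $a'=2a$, the same argument gives $\sigma=a$. So every positive rational slope occurs.

At regular points, the order of the set and the number of derivatives agree.

**Corollary 1** *Let $C$ be tame, $p\ge2$, and let $f$ be analytic near $0$ with $f(0)=0$ and $\operatorname{rank}f'(0)=p-1$. Suppose that $\ell$ is a linear functional, positive on $C\setminus\{0\}$, such that $\ell\circ f'(0)=0$ and $\ell\circ f''(0)$ is positive definite on $\ker f'(0)$. Then $r_m^V=m$ for all $m\ge2$.*

*Proof* Normalize $\ell(e)=1$. An analytic change of coordinates in $X$ does not affect $r_m$. By the Morse lemma with parameters, we may thus assume that $x=(v,w)$ with $v\in\ker\ell$ and
$$f(x)=v+(g(v)+\|w\|^2)e,\qquad g(0)=0,\quad g'(0)=0.$$
On $\ker\ell$ we have $\xi\ge2c\|\cdot\|$ for some $c>0$, and $g$ is $c$-Lipschitz near $0$. For small $x$ and small $y=v_y+\ell(y)e$, it follows that
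$$\xi(f(x)-y)\ge g(v_y)-\ell(y)+c\|v-v_y\|+\|w\|^2.$$
Hence the origin is strictly efficient with $L=2$, and $\mu_0(y)=g(v_y)-\ell(y)$. On $\Sigma$ we have $R(y)=\|v_y\|$. So $\sigma=1$ and $r_m^V\ge m$.

If $\gamma$ separates at $s>2$, then (4) and the last displayed inequality give $c\|v_k-v_{\gamma(t_k)}\|+\|w_k\|^2\le5\|x_k\|^s$. Thus $\|x_k\|=O(t_k+\|x_k\|^{s/2})$, that is, $\|x_k\|=O(t_k)$. Now (3) yields $s\le m$. □

### 3.3 The rate for type 2

**Theorem 3** *Assume* (A)*, let $(0,0)$ be strictly efficient, and suppose that $r_m^W<\infty$ for all $m$. Then there is a rational number $\tau\ge0$ such that*
$$r_m^W=\tau m+O(1)\qquad\text{as }m\to\infty.$$

*Proof* By Theorem 1(c), Lemma 2 applies for every $m$. With $\sup\emptyset=0$, define the tame function
$$\varphi(t,y,\eta)=\sup\{\|x\|\mid\|x\|\le t^{1/Q},\ \xi(\lambda z-y)\le\lambda\eta\text{ for some }z\in F(x),\ \lambda>0\},$$
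and let $Q'$ be a denominator of it. Put
$$Z=\{(y,t,\eta,w,\varepsilon)\in Y\times(0,1)^4\mid\|y\|\le t^{1/2},\ \mu(t,y)\ge\varepsilon,\ \varphi(t,y,\eta)^{Q'}\ge w\}.$$
Call an arc in $Z$ *normalized* if its $t$-component has order $1$. After an analytic reparametrization, it has the form $(\gamma(t),t,\eta(t),w(t),\varepsilon(t))$ with $\gamma(0)=0$. Moreover $\operatorname{ord}w\ge1$, since $w\le t^{Q'/Q}$. Let $q_m\ge0$ be the supremum of $Q'\operatorname{ord}\eta/\operatorname{ord}w$ over the normalized arcs with $\operatorname{ord}\varepsilon\le m$.

*Step 1: $r_m^W\ge q_m$.* For such an arc, $\gamma\notin J^m(F)$ by Lemma 1(a). For small $t$ there are $(x,z)\in\operatorname{gr}F$ and $\lambda>0$ with
$$\tfrac12w(t)^{1/Q'}\le\|x\|\le t^{1/Q},\qquad\xi(\lambda z-\gamma(t))\le\lambda\eta(t).$$
If $0<s<Q'\operatorname{ord}\eta/\operatorname{ord}w$, then $\eta(t)\le\|x\|^s$ for small $t$. So $\gamma\in J^m(F^{-s})$, and $\gamma$ separates at $s$.

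*Step 2: $r_m^W\le q_m+2Q$.* Let $\gamma$ separate at $s>2Q$, and take the sequences of Lemma 2. The function $\max\{-\mu(t,\gamma(t)),0\}$ has an order $\omega\in[1,\infty]$. Put $m'=\min\{m,\lfloor\omega\rfloor\}$. For a large constant $M$, the arc $\gamma'=\gamma-Mt^{m'}e$ satisfies $\mu(t,\gamma'(t))\ge t^{m'}$ for small $t$.

We have $t_k^{m'+1}=O(h_k)$. This follows from (3) if $m'=m$. Otherwise it follows from $m'+1>\omega$ and the first inequality in (4). Therefore
$$\xi(\lambda_kz_k-\gamma'(t_k))\le3h_k+Mt_k^{m'}=\lambda_k\,O(\|x_k\|^s/t_k).\tag{9}$$

By (3) and (7), we may pass to a subsequence along which $\log\|x_k\|/\log t_k$ tends to some $v\in[1/Q,\infty)$. Let $j$ be the largest integer smaller than $sv-1$. Then $j\ge1$ and $j\ge sv-2$. By (9), $\varphi(t_k,\gamma'(t_k),t_k^j)\ge\|x_k\|$ for large $k$. So
$$v':=\operatorname{ord}\varphi(t,\gamma'(t),t^j)\in[1/Q,v].$$
For small $c>0$, the normalized arc $(\gamma'(t),t,t^j,ct^{Q'v'},t^{m'})$ lies in $Z$. Hence
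$$q_m\ge j/v'\ge(sv-2)/v\ge s-2Q.$$

*Step 3: growth of $q_m$.* By Lemma 3(a), the triples $(\operatorname{ord}\eta,\operatorname{ord}w,\operatorname{ord}\varepsilon)$ of the normalized arcs form a finite union of sets
$$g_0+\mathbb Ng_1+\dots+\mathbb Ng_l,\qquad g_i=(a_i,b_i,c_i)\in\mathbb N^3,\quad b_0\ge1.$$
Here $g_0$ comes from a generator whose $t$-order is $1$, and the other $g_i$ come from the generators whose $t$-order is $0$.

Fix one such set. No $g_i$ has $b_i=c_i=0<a_i$, since otherwise $q_m=\infty$ for large $m$, contrary to Step 1. Let $\kappa$ be the maximum of $a_i/c_i$ over the indices with $b_i=0<a_i$, and let $\kappa=0$ if there are none.

Consider an element $(\bar a,\bar b,\bar c)=g_0+\sum_{i\ge1}\nu_ig_i$ with $\bar c\le m$. We have $\bar b\ge b_0\ge1$, and $\nu_i\le\bar b$ whenever $b_i>0$. Thus $\bar a\le\kappa m+\bar b\sum_{i\ge0}a_i$, and
$$\bar a/\bar b\le\kappa m/b_0+O(1).$$
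If $\kappa>0$ and $i$ is a maximizing index, the element $g_0+\lfloor(m-c_0)/c_i\rfloor g_i$ attains this bound up to $O(1)$.

Hence $q_m=\tau m+O(1)$, where $\tau$ is the largest of the finitely many numbers $Q'\kappa/b_0$, or $0$ if there are no normalized arcs. Steps 1 and 2 complete the proof. □

Infinite, bounded and linearly growing orders all occur for type 2. In each of the following cases $r_m^V=m$ for large $m$.

**Example 2** (a) Let $C=\mathbb R^2_+$, $e=(1,1)$ and $f(x)=(x,-x)$. The arc $t(1,-1)-t^2e$ is degenerate. It lies outside $J^2(f)$, because the coordinates of $\lambda f(x)$ sum to zero. Hence $r_m^W=\infty$ for all $m\ge2$.

(b) With the same cone, let $f(x)=(x,-x+x^2)$ and $s>2$. Near $0$, both $f^{\pm s}$ take their values in the half-plane $y_1+y_2\ge0$. Every interior point of this half-plane lies in $\lambda f^{\pm s}(x)+C$ for some $\lambda>0$ and arbitrarily small $x$. So both mappings have the type 2 sets of the half-plane. Hence $r_m^W\le2$ and $\tau=0$.

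(c) Let $C=\{(v,a)\in\mathbb R^2\times\mathbb R\mid a\ge\|v\|\}$, $e=(0,\sqrt2)$ and $f(x)=(x,g(x))$, where $g(x)=2x_1x_2+\|x\|^3$ on a small disc. Near $0$, the set $f(X)+C$ is the epigraph of $g$. For unit vectors $\theta$ and $\rho>0$,
$$g(\rho\theta)/\rho=(\rho+\theta_1\theta_2)^2-(\theta_1\theta_2)^2.\tag{10}$$

If a nonzero degenerate arc has leading coefficient $u=(v,a)$, then either $a>0$, or $a=0$ and $v_1v_2<0$. In both cases the small positive multiples of $u$ are interior to the epigraph, so the arc belongs to every $J^m(f)$. By Theorem 1(c), all $r_m^W$ are finite.

Now take $\theta(t)=(\cos t,-\sin t)$, $\rho(t)=\cos t\sin t$ and $\gamma(t)=t(\theta(t),-\rho(t)^2)$. By (10), the arc $\gamma-t^me$ lies outside $J^m(f)$. On the other hand, $\gamma(t)=\lambda f(\rho(t)\theta(t))$ with $\lambda=t/\rho(t)\to1$. So $\gamma-t^me\in J^m(f^{-s})$ for $s<m$. Therefore $r_m^W\ge m$ and $\tau\ge1$.
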